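# Breakdown Points of Quantile Regression Splines for Additive Boundaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many upward outliers the quantile regression step of the additive boundary estimator of Fang, Xue, Martins-Filho, and Yang can withstand. The $d\ge2$ inputs are independent, and the fraction of outliers is bounded given each single input. When outliers are added records, we find the breakdown point for every $d$ and every quantile level $\tau$. It is an explicit binomial expression that decays like $d^{-1/2}$. When outliers are misreported outputs, the breakdown point stays bounded away from zero as $d$ grows. For all $\tau$ above an absolute constant, which we do not evaluate, its limit is exactly $(1-\tau)/2$, half of the value for one input. The shape constrained backfitting step changes none of these values. We also construct an equivariant estimator that withstands any prescribed fraction below $\min(1/2,1-\tau)$ of either kind of outlier. No equivariant estimator withstands a fraction above $1/2$ of misreported outputs.

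**KEYWORDS:** Breakdown point; Polynomial spline; Sums of independent random variables

## 1. Introduction

Estimators that envelop the data can be ruined by one overstated output. An alternative, due to Martins-Filho and Yao (2007), is to recover the shape of a production boundary by regression and then rescale it. Wang, Xue, and Yang (2020) did this for additive boundaries by least squares. Fang et al. (2020) replaced least squares by quantile regression to resist outliers. Their theorems concern uncontaminated data, and their experiment with outliers has one input. This leaves open how much resistance remains with several inputs.

For linear $L_1$ regression with a fixed design, He et al. (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999) expressed the breakdown point as an optimization problem over the design. Terbeck and Davies (1998) studied outlier patterns in two-way tables, and Dwork, McSherry, and Talwar (2007) found the threshold for Gaussian designs. For additive quantile regression, the optimization problem concerns sums of independent random variables with arbitrary distributions.

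Two special cases have been solved in combinatorics. With two inputs and misreported outputs, the problem is that of finding regular subgraphs of dense bipartite graphs, which Csaba (2007) settled. As $\tau\to0$, it becomes that of fractional perfect matchings in $d$-partite hypergraphs; see Lo and Markström (2014) and Han et al. (2026). Such matching thresholds are governed by small deviation inequalities (Alon et al. 2012). The one needed here was conjectured by Feige (2006) and proved by Fu et al. (2026) and Nie and Wei (2026), building on Vlassis and Thomas (2026). We know of no earlier exact value for $d\ge3$ and fixed $\tau>0$.

In this article, we obtain such values for independent inputs, when the fraction of outliers is bounded given each single input. Theorem 1 solves the problem for added records, for all $d$ and $\tau$. Its extremal configurations are binomial, as in the related inequalities of Tukey (1946) and Mattner (2003). For misreported outputs, Theorem 2 extends Csaba's formula to every $d$ when $\tau\ge1-2^{-d}$. Theorem 3 shows that the loss from additional inputs is then bounded, and that for all sufficiently high quantiles it is exactly a factor of two in the limit. Theorem 4 shows how much a different estimator can recover.

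Section 2 describes the model and the two kinds of outliers. Section 3 defines the estimators and states their breakdown points. Section 4 constructs the more resistant estimator, Section 5 gives numerical values, and Section 6 concludes. All proofs are in the Appendix.

## 2. Additive Boundary Model With Outliers

In the model of Fang et al. (2020), a regular observation satisfies

$$Y=g(\mathbf X)R,\qquad g(\mathbf x)=g_0+g_1(x_1)+\cdots+g_d(x_d),$$

with $\mathbf X\in[0,1]^d$ and $R\in[0,1]$. The conditional $\tau$-quantile of $R$ is constant, so the conditional $\tau$-quantile $m_\tau$ of $Y$ is a multiple of $g$. The boundary is estimated by rescaling an estimate of $m_\tau$. We study the estimation of $m_\tau$, which determines the shape, and not the rescaling. Their multiplicative model is covered by reading $Y$ as log output.

Let $(\mathbf X_i,Y_i,D_i)$, $i=1,\dots,n$, be independent and identically distributed, where $D_i=1$ marks an outlier. We observe $(\mathbf X_i,Y_i^*)$. Here $Y_i^*=Y_i$ if $D_i=0$. If $D_i=1$, then $Y_i^*$ is any number not less than $Y_i$, and it may depend on the whole sample. We consider two schemes.

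- **Scheme A (added records).** Given $D=0$, the pair $(\mathbf X,Y)$ has the regular law. Outliers may have a different input distribution.
- **Scheme M (misreported outputs).** The pair $(\mathbf X,Y)$ has the regular law, and $D$ may depend on it.

In both schemes, contamination has *level* $\epsilon$ if

$$P(D=1\mid X_l)\le\epsilon\quad\text{almost surely},\qquad l=1,\dots,d. \tag{1}$$

A bound on $P(D=1)$ alone would give the breakdown point zero, because a vanishing fraction of the sample fills the support of one B-spline. Condition (1) says that outliers are locally rare in each of the $d$ scatterplots of output against an input.

## 3. Methodology and Theory

### 3.1. Methodology

Let $\mathcal S_n$ be the space of additive splines of fixed degree $p\ge1$ with $N_n$ interior knots per input. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$, where $0<\tau<1$. The unconstrained estimator $\widetilde m$ minimizes $\sum_i\rho_\tau(Y_i^*-u(\mathbf X_i))$ over $u\in\mathcal S_n$. Write $\widetilde m=\widetilde m_0+\sum_l\widetilde m_l$, where each $\widetilde m_l$ has sample mean zero.

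The constrained estimator is $\widehat m=\widetilde m_0+\sum_l\widehat m_l$, where $\widehat m_l$ minimizes

$$\sum_i\rho_\tau\big(Y_i^*-\widetilde m(\mathbf X_i)+\widetilde m_l(X_{il})-u(X_{il})\big)$$

over the centered splines $u$ whose coefficients satisfy the monotonicity or concavity constraints of Fang et al. (2020). We use only that $u=0$ satisfies them.

Let $\|\cdot\|_1$ be the Lebesgue $L_1$ norm on the cube. An estimator $m_n$ *resists* level $\epsilon$ if $\sup_{Y^*}\|m_n\|_1=O_p(1)$ under every contamination of that level. Its *breakdown point* is the supremum of the levels it resists. The number of inputs is held fixed as $n\to\infty$.

### 3.2. Breakdown Properties

We use the following assumptions.

**A1** The regular inputs $X_1,\dots,X_d$ are independent, with densities on $[0,1]$ bounded away from zero and infinity.

**A2** $E(|Y|\mid\mathbf X)$ is bounded, under both the regular and the contaminated law.

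**A3** The knots are equally spaced, $N_n\to\infty$, and $N_n^2\log n/n\to0$.

Assumption (A1) is a special case of the design condition of Fang et al. (2020), and (A3) is weaker than their knot condition. For an integrable additive function $f=\sum_lf_l(x_l)$, put $f_+=\max(f,0)$ and

$$\Lambda(f)=E[(1-D)f_+(\mathbf X)]-\tau Ef(\mathbf X).$$

The first lemma is a one-sided population version of the fixed design criteria cited above.

**Lemma 1.** *Suppose (A1)–(A3) hold.*

*(i) If $\Lambda(f)\ge b\|f\|_1$ for some $b>0$ and all additive $f$, then $\sup_{Y^*}(\|\widetilde m\|_1+\|\widehat m\|_1)=O_p(1)$.*

*(ii) If $\Lambda(f)<0$ for some additive $f$, then with probability tending to one, the sample means of $\widetilde m$ and $\widehat m$ diverge as the outliers tend to infinity.*

For $\epsilon<1-\tau$, the failure of $\widetilde m$ in (ii) affects its shape. At least $(1-\tau)n$ of its residuals are nonnegative, so it stays at or below a positive fraction of the regular outputs while its mean diverges.

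The proofs show that $\widetilde m$ and $\widehat m$ have a common breakdown point depending only on $d$, $\tau$, and the scheme. We denote it by $\epsilon_d^A(\tau)$ or $\epsilon_d^M(\tau)$. Both equal $1-\tau$ when $d=1$.

For $j=0,\dots,d-1$, let $a_j\in(0,1)$ solve $P\{\mathrm{Bin}(d,a_j)>j\}=\tau$, and define

$$\gamma_{d,j}=\binom dj a_j^{\,j}(1-a_j)^{d-j},\qquad \gamma_d(\tau)=\min_{0\le j<d}\gamma_{d,j}.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 1.** *Under (A1)–(A3), for every $d$ and $\tau$,*

$$\epsilon_d^A(\tau)=\frac{\gamma_d(\tau)}{\tau+\gamma_d(\tau)},\qquad\text{and}\qquad \lim_{d\to\infty}\sqrt d\,\epsilon_d^A(\tau)=\frac{2\phi(\Phi^{-1}(\tau))}{\tau}.$$

The least favorable outliers are firms that rank in the top fraction $a_j$ of every input, for the minimizing $j$. In Scheme M there may be too few such firms to misreport, and the answer changes.

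**Theorem 2.** *Suppose (A1)–(A3) hold and $d\ge2$.*

*(a) We have $\epsilon_d^M(\tau)\ge\gamma_d(\tau)$. Also, $\epsilon_d^M(\tau)\le\gamma_{d,j}$ whenever $\gamma_{d,j}<a_j^{d-1}$. In particular, $\epsilon_d^M(\tau)=\gamma_d(\tau)$ for $\tau\ge1-2^{-d}$.*

*(b) With $\kappa_d=(1-1/d)^{d-1}$, we have $\kappa_d-\tau\le\epsilon_d^M(\tau)\le\kappa_d$. The upper bound is attained for $d=2$, $\tau\le1/4$, and for $d=3$, $\tau\le7/27$.*

For $d=2$ and $\tau>1/4$, part (a) gives $2(\sqrt\tau-\tau)$, which is Csaba's value. The two inequalities in (b) are short consequences of Feige's inequality and its known extremal example.

Since $\epsilon_d^M(\tau)$ is nonincreasing in $d$, it has a limit $\epsilon_\infty^M(\tau)$. This is the resistance guaranteed for any number of inputs.

**Theorem 3.** *Suppose (A1)–(A3) hold.*

*(a) For every $\tau$,*

$$\tfrac16\min(1-\tau,\tfrac12)\le\epsilon_\infty^M(\tau)\le\min\{e^{-1},(1-\tau)/2\},$$

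*and $\epsilon_\infty^M(1/2)\ge1/10$.*

*(b) There is an absolute constant $\tau_0<1$ such that*

$$\epsilon_\infty^M(\tau)=\frac{1-\tau}{2}\qquad\text{for all }\tau\in[\tau_0,1).$$

By linear programming duality, part (b) has a combinatorial form. Let $\epsilon\le(1-\tau_0)/2$, and consider a balanced $d$-partite $d$-uniform hypergraph in which each vertex misses at most a fraction $\epsilon$ of its possible edges. Then the edges can be given weights in $[0,1]$ so that every vertex has relative degree exactly $1-2\epsilon$. This holds for every $d$, and no smaller factor than 2 works for all $d$.

Independence is needed for the exact constants, but some resistance survives without it. If the joint input density lies between $k_1>0$ and $k_2$, the formula in Theorem 1 and the first bound in Theorem 2(a) remain lower bounds after $\gamma_d$ is replaced by $(k_1/k_2)\gamma_d$.

## 4. A More Resistant Estimator

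Call an estimator *equivariant* if, whenever the spline design has full rank, adding $u(\mathbf X_i)$ to the responses adds $u$ to the estimate for every $u\in\mathcal S_n$. Our construction adapts the least median of squares idea of Rousseeuw (1984).

Fix $\epsilon<\alpha<\min(1/2,1-\tau)$, and choose $\delta>0$ with

$$\epsilon+\delta\le\alpha,\qquad \alpha+\epsilon+4\delta<1,\qquad \frac\delta\tau+\frac{\alpha}{1-\tau}<1. \tag{2}$$

Split each knot interval into $4p^2$ equal parts. A *slab* is a set $\{\mathbf x:x_l\in J\}$, where $J$ is one of these parts. For $u\in\mathcal S_n$, let $T(u)$ be the least $T\ge0$ such that, in every slab, at most a fraction $\alpha$ of the residuals $Y_i^*-u(\mathbf X_i)$ exceed $T$ and at most a fraction $\delta$ lie below $-T$. A minimizer $u^*$ of $T$ exists, since the problem splits into finitely many linear programs. Define

$$\overline m=\begin{cases}\widetilde m&\text{if }\|\widetilde m-u^*\|_\infty\le(4d+2)T(u^*),\\ u^*&\text{otherwise.}\end{cases}$$

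To break ties equivariantly, apply the procedure to the least squares residuals and add back the least squares fit.

**Theorem 4.** *Suppose (A1)–(A3) hold.*

*(a) The equivariant estimator $\overline m$ resists the prescribed level $\epsilon<\min(1/2,1-\tau)$ in both schemes.*

*(b) Suppose there are no outliers, $Y$ has a bounded conditional density, $m_\tau$ is continuous and additive, and $\|\widetilde m-m_\tau\|_\infty=o_p(1)$. Then $P(\overline m=\widetilde m)\to1$.*

*(c) If $d\ge2$, no equivariant estimator resists a level above $1/2$ in Scheme M.*

Part (c) uses the classical equivariance argument (see Davies and Gather 2005). Thus $1/2$ is the supremum of the breakdown points of equivariant estimators in Scheme M. For $d\ge3$, quantile regression reaches at most $\kappa_d\le4/9$, whatever $\tau$ is used.

## 5. Numerical Values

Table 1 evaluates Theorems 1 and 2 at the quantile levels used by Fang et al. (2020), whose farm application has four inputs.

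**Table 1.** Breakdown points of $\widetilde m$ and $\widehat m$. Intervals are shown where our bounds differ.

| $d$ | A, $\tau=.25$ | A, $\tau=.5$ | A, $\tau=.75$ | M, $\tau=.25$ | M, $\tau=.5$ | M, $\tau=.75$ |
|---|---|---|---|---|---|---|
| 1 | .750 | .500 | .250 | .750 | .500 | .250 |
| 2 | .667 | .453 | .236 | .500 | .414 | .232 |
| 3 | .638 | .429 | .223 | .444 | [.375, .390] | .215 |
| 4 | .596 | .403 | .213 | [.369, .422] | [.336, .379] | .203 |

## 6. Conclusion

With independent inputs, the resistance of additive quantile regression depends on how outliers arise. It decays like $d^{-1/2}$ for added records, while for misreported outputs it loses only a bounded factor. The constrained backfitting step does not restore the loss.

Two questions remain. First, our proof of Theorem 3(b) would give a $\tau_0$ extremely close to one. We do not know whether $\epsilon_\infty^M(\tau)=\min\{e^{-1},(1-\tau)/2\}$ for all $\tau$, and at the median we have only the interval $[1/10,1/4]$. Second, we have no efficient algorithm for $\overline m$.

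## Appendix: Lemmas and Proofs

### A.1. Proof of Lemma 1

Let $P_n$ denote the sample average, and let $\Lambda_n$ be the sample version of $\Lambda$. Under (1), each input has a bounded density in both schemes.

Any $f\in\mathcal S_n$ is a sum of univariate splines with $\|f_l\|_1\le3\|f\|_1$. By the $L_1$ stability of B-splines (DeVore and Lorentz 1993, chap. 5), $f=\sum_{l,j}\beta_{lj}B_{lj}$ with $\sum|\beta_{lj}|\le CN_n\|f\|_1$. Let $\sigma_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991), together with $\sum_jB_{lj}^2\le1$, give

$$E\sup_{f\in\mathcal S_n,\ \|f\|_1\le1}|\Lambda_n(f)-\Lambda(f)|\le CN_n\Big\{\sum_{l,j}E(P_n\sigma B_{lj})^2\Big\}^{1/2}\le CN_n\sqrt{d/n}\to0.$$

The same argument shows that $P_n|f|\le C\|f\|_1$ on $\mathcal S_n$ with probability tending to one.

Suppose $r_i\ge e_i$, with equality when $D_i=0$. Since $\rho_\tau(r-f)-\rho_\tau(r)=-\tau f+(f-r)_+-(-r)_+$,

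$$P_n\{\rho_\tau(r-f)-\rho_\tau(r)\}\ge\Lambda_n(f)-P_n|e|. \tag{A.1}$$

(i) Take $r=Y^*$, $e=Y$, and $f=\widetilde m$. The left side of (A.1) is nonpositive. So with probability tending to one, $\|\widetilde m\|_1\le(2/b)P_n|Y|$ for all $Y^*$. Next take $r=Y^*-\widetilde m+\widetilde m_l$, $e=Y-\widetilde m+\widetilde m_l$, and $f=\widehat m_l$. This gives $\|\widehat m_l\|_1\le CP_n|Y|$.

(ii) Approximate $f$ in $L_1$ by $f_n\in\mathcal S_n$. Then $\Lambda_n(f_n)<0$ with probability tending to one. Fix such a sample and $s>0$. Once the outliers are large enough,

$$P_n\{\rho_\tau(Y^*-sf_n)-\rho_\tau(Y^*)\}\le s\Lambda_n(f_n).$$

Minimality and (A.1) yield $-\tau P_n\widetilde m-P_n|Y|\le s\Lambda_n(f_n)$. As $s$ is arbitrary, $P_n\widehat m=P_n\widetilde m\to\infty$. The norms also diverge, because $\mathcal S_n$ is finite dimensional. ∎

### A.2. Two Reductions

In Sections A.2–A.5, $P$ and $E$ refer to the regular input law. Transforming each input by its distribution function, we may take this law to be uniform. For a weight function $c$, write $c_l=E(c\mid X_l)$ for its marginals. Call $c$ *$\epsilon$-admissible* if $0\le c\le1$ and $c_l\le\epsilon$ for all $l$.

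**Lemma A.1.** *The breakdown point $\epsilon_d^M(\tau)$ is the largest $\epsilon$ such that*

$$E[(c+\tau)f]\le Ef_+\quad\text{for all $\epsilon$-admissible $c$ and additive $f$.} \tag{A.2}$$

*Proof.* Let $\epsilon^*$ be the supremum of such $\epsilon$. It is attained, as scaling $c$ shows. With $c=P(D=1\mid\mathbf X)$, we have $\Lambda(f)=W-\tau Ef$, where $W=E[(1-c)f_+]$. A violation of (A.2) gives $\Lambda(f)<0$, so no level above $\epsilon^*$ is resisted.

Now let $\theta=\epsilon^*-\epsilon>0$. For any $\epsilon^*$-admissible $c'$, applying (A.2) to $c'I(f>0)$ gives

$$E[(1-c')f_+]\ge\tau Ef. \tag{A.3}$$

The choice $c'=c+\theta(1-c)$ yields $\Lambda(f)\ge\theta W$. Hence $\tau|Ef|=|W-\Lambda(f)|\le\Lambda(f)/\theta$.

Let $s$ be a function of $x_l$ with $|s|\le1$ and $Es=0$. Under the product law with density $1+\theta s$, the marginals of $c$ are at most $(1+\theta)\epsilon\le\epsilon^*$. Applying (A.3) under that law gives $(1+\theta)W\ge\tau Ef+\tau\theta E[sf]$. Thus $\tau\theta E[sf]\le2\Lambda(f)$.

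Take $s$ to be half the centered sign of $f_l-Ef_l$. Then $E|f_l-Ef_l|\le4\Lambda(f)/(\tau\theta)$. Altogether $\Lambda(f)\ge\tau\theta E|f|/(4d+1)$, and Lemma 1(i) applies. ∎

Inequality (A.2) is linear in $\tau$ and holds at $\tau=0$, so $\epsilon_d^M$ is nonincreasing in $\tau$. Adding an unused input shows that it is nonincreasing in $d$. Replacing $f$ by $-f$ shows that (A.2) is equivalent to

$$E[(1-\tau-c)f]\le Ef_+\quad\text{for all $\epsilon$-admissible $c$ and additive $f$.} \tag{A.4}$$

It suffices to prove either form on finite product spaces. Indeed, we can approximate $f$ by additive step functions on a grid and replace $c$ by its cell averages.

**Lemma A.2.** *Let $t\ge0$ and $\epsilon>0$. Let $c_1,\dots,c_d$ take values in $[0,\epsilon]$ and have common mean $\epsilon a$, and let $M\sim\mathrm{Bin}(d,a)$. If*

$$E(M-j)_+-t(da-j)\ge\epsilon a(d-j),\qquad j=0,\dots,d-1, \tag{A.5}$$

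*then $\sum_lE[(t+c_l)f_l]\le Ef_+$ for all additive $f$. For $t=\tau$, the $j$th inequality holds for all $a$ if $\epsilon\le\gamma_{d,j}$, and it fails at $a=a_j$ otherwise.*

*Proof.* The claim is immediate for $a=0$ and $t\le1$. We use the lemma only with $t\le1$, and include that restriction in its statement. Let $a>0$. Given $\mathbf X$, draw independent Bernoulli variables $I_l$ with means $c_l(X_l)/\epsilon$. Their sum $M$ is $\mathrm{Bin}(d,a)$.

The case $j=0$ of (A.5) gives $t+\epsilon\le1$. Consider functions $0\le\psi\le1$ with $E\psi(M)=t+\epsilon a$. The values of $E[M\psi(M)]$ form an interval containing $da(t+\epsilon a)$. By the Neyman–Pearson lemma, its right endpoint is

$$\min_{0\le j\le d}\{E(M-j)_++j(t+\epsilon a)\}.$$

This is at least $da(t+\epsilon)$, by (A.5) for $j<d$ and directly for $j=d$. Choose $\psi$ with $E[M\psi(M)]=da(t+\epsilon)$. Symmetry gives $E(\psi\mid I_l)=t+\epsilon I_l$, so $E(\psi\mid X_l)=t+c_l$. The first claim follows from $E[\psi f]\le Ef_+$.

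For the second claim, let $F(a)=E(M-j)_+-\tau(da-j)$ and $M'\sim\mathrm{Bin}(d-1,a)$. Then $F'(a)=d\{P(M'\ge j)-\tau\}$ and $daP(M'\ge j)=E[MI(M>j)]$. Therefore

$$aF'(a)-F(a)=j\{P(M>j)-\tau\}.$$

So $F(a)/a$ is minimized at $a_j$, where it equals $F'(a_j)=d(1-a_j)P(M'=j)=(d-j)\gamma_{d,j}$. ∎

### A.3. Proofs of Theorems 1 and 2

Write $L(f)=E(f_+-\tau f)$, so that $L(f)\ge\min(\tau,1-\tau)E|f|$. By Lemma A.2, every measure $\nu$ with marginal densities at most $\beta$ satisfies

$$\int f\,d\nu\le\frac{\beta}{\gamma_d}L(f). \tag{A.6}$$

For the examples, let $f_{a,j}=\sum_lI(x_l>1-a)-j$ and $U_a=(1-a,1]^d$.

*Proof of Theorem 1.* Let $\nu$ be the input law of the outliers multiplied by the odds of $D=1$. Condition (1) says that its marginal densities are at most $\beta=\epsilon/(1-\epsilon)$. Moreover, $\Lambda(f)$ is a fixed positive multiple of $L(f)-\tau\int f\,d\nu$.

If $\tau\beta<\gamma_d$, then (A.6) and Lemma 1(i) give resistance. If $\tau\beta>\gamma_{d,j}$, let $\nu$ be uniform on $U_{a_j}$ with mass $\beta a_j$. Lemma A.2 gives $\Lambda(f_{a_j,j})<0$, and Lemma 1(ii) applies. This proves the formula.

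For the limit, take any sequence $j=j(d)$, and put $\sigma^2=da_j(1-a_j)\le d/4$. Along a subsequence with $\sigma\to\infty$, the central and local limit theorems give $\sigma\gamma_{d,j}\to\phi(\Phi^{-1}(\tau))$.

If $\sigma$ stays bounded, then along a further subsequence $M$ or $d-M$ has a Poisson limit. The equation $P(M>j)=\tau$ forces its mean to be positive, and forces $j$ or $d-j$, respectively, to stay bounded. Then $\gamma_{d,j}$ stays away from zero.

Finally, $j=\lfloor d/2\rfloor$ gives $a_j\to1/2$. Hence $\sqrt d\,\gamma_d\to2\phi(\Phi^{-1}(\tau))$. ∎

For a joint density between $k_1$ and $k_2$, compute $L$ under Lebesgue measure. By (A.6), $\Lambda(f)$ is at least a positive multiple of $(k_1-\tau\beta k_2/\gamma_d)L(f)$ in Scheme A, and at least $(k_1-\epsilon k_2/\gamma_d)L(f)$ in Scheme M. The proof of Lemma 1 did not use independence, so the remark ending Section 3 follows.

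*Proof of Theorem 2.* (a) The lower bound follows from (A.6). If $\gamma_{d,j}<\epsilon\le a_j^{d-1}$, then $c=\epsilon a_j^{1-d}I(U_{a_j})$ is $\epsilon$-admissible and violates (A.2) with $f_{a_j,j}$. If $\tau\ge1-2^{-d}$, then $a_j\ge a_0\ge1/2$. Hence $\gamma_d\le\gamma_{d,0}=1-\tau<a_j^{d-1}$ for every $j$.

(b) If $\epsilon>\kappa_d$, choose $a>1-1/d$ with $a^{d-1}\le\epsilon$. For $c=I(U_a)$ and $f=f_{a,d-1}$, we have $E[cf]=Ef_+$ and $Ef>0$. So (A.2) fails.

For the lower bound we use Theorem 1.1 of Fu et al. (2026): a sum $S$ of $k$ independent nonnegative variables with means at most one satisfies

$$P(S<ES+1)\ge\{k/(k+1)\}^k.$$

Suppose $\epsilon+\tau<\kappa_d$ and (A.2) fails on a finite product space. The marginal families of functions $0\le\chi\le1$ form a polytope, which contains $(c_l+t)_l$ at $t=0$ but not at $t=\tau$. Consider the last $t$ for which it does. A supporting inequality violated just afterward gives an additive $f$ with $E[(c+t)f]=Ef_+$ and $Ef>0$. Any $\chi$ with these marginals equals one on $\{f>0\}$. Hence $P(f>0\mid X_l)<\kappa_d$ for all $l$, and $f$ is not constant.

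Put $\xi_k=\max f_k-f_k$, and choose $l$ to maximize $E\xi_l$. When $\xi_l=0$, we have $f>0$ provided that $\sum_{k\ne l}(\xi_k-E\xi_k)<E\xi_l$. By the cited inequality this has probability at least $\kappa_d$, a contradiction.

For $d=2$, use $\gamma_2(1/4)=1/2$ and monotonicity in $\tau$. For $d=3$ and $\epsilon=4/9$, conditions (A.5) follow from

$$t\le5/9,\qquad(3a-1)(v-t)\ge0,\qquad(3a-2)(u-t)\ge0,$$

where $u=a(3a+2)/9\le v=a(8-3a)/9\le5/9$. These hold with $t=7/27$ for $a\le1/3$, with $t=v$ for $1/3\le a\le2/3$, and with $t=u$ for $a\ge2/3$. In every case $t\ge7/27$. By linearity, (A.2) holds for all $\tau\le7/27$. ∎

### A.4. Proof of Theorem 3(a)

*Upper bound.* Theorem 2(b) gives $e^{-1}$. Let $V=d^{-1/2}\sum_l\operatorname{sign}(x_l-1/2)$, and choose $z>0$ with $2\Phi(z)-1<\tau$. Take $c=I(V>z)$ and $f=V+z$. As $d\to\infty$, the marginals of $c$ tend uniformly to $1-\Phi(z)$, while

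$$Ef_+-E[cf]\to z\{2\Phi(z)-1\}<\tau z=\tau Ef.$$

Thus $\epsilon_\infty^M\le1-\Phi(z)$, which can be made arbitrarily close to $(1-\tau)/2$.

*Lower bound.* We work on a finite product space. For a family $q=(q_l)$ of univariate probability densities, let $H(q)=\sum_lE[q_l\log q_l]$. If the $q_l$ are the marginals of a density $r\le1/\mu$, subadditivity of entropy gives

$$H(q)\le E[r\log r]\le\log(1/\mu), \tag{A.7}$$

as in Impagliazzo, Moore, and Russell (2014). We also use the Taylor bound

$$x\log(x/y)-x+y\ge\frac{(x-y)^2}{2\max(x,y)}. \tag{A.8}$$

For $\epsilon$-admissible $c$ with mean $\mu$ and $\epsilon\le1/e$, these imply

$$\sum_lE(c_l-\mu)^2\le2\epsilon\mu\log(1/\mu)\le2\epsilon^2\log(1/\epsilon). \tag{A.9}$$

Suppose $u_l$, $l\in J$, are centered univariate functions with $|u_l|\le1/4$ and $\sum_JEu_l^2\le1/3$. We claim that some function $|\psi_J|\le1$ of these coordinates has marginals $u_l$. Put $v_l=5u_l/3$, and consider the complex Riesz product (compare Salem and Zygmund 1947)

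$$\operatorname{Im}\prod_{l\in J}\Big(\sqrt{1-v_l^2}+\mathrm i\,v_l\Big).$$

Its $l$th marginal is $v_l\prod_{k\ne l}E\sqrt{1-v_k^2}$. Jensen's inequality and concavity of the logarithm give $E\sqrt{1-v_k^2}\ge(119/144)^{8Eu_k^2}$. Since $(119/144)^{8/3}>3/5$, that marginal is $u_l$ times a factor of at least one. Resampling each coordinate independently with a suitable probability, and averaging, reduces each factor to one. This proves the claim.

By monotonicity we may assume $\eta=1-\tau\le1/2$. Let $\epsilon=\eta/6$, $k=\lfloor\log_2(1/\eta)\rfloor$, and $u_l=(\mu-c_l)/(\eta-\mu)$. Then $|u_l|\le1/5$ and $Eu_l^2\le1/100$. By (A.9),

$$\sum_lEu_l^2\le0.08\log(6\cdot2^{k+1})\le0.32k.$$

Greedy grouping therefore splits the coordinates into $k$ blocks to which the claim applies, with $\psi_J=0$ for an empty block. The function $(\eta-\mu)\prod_J(1+\psi_J)$ lies in $[0,1]$ and has marginals $\eta-c_l$. This proves (A.4).

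For $\eta=1/2$ and $\epsilon=1/10$, one block suffices, since $|u_l|\le1/4$ and $\sum_lEu_l^2\le(\log10)/8<1/3$. ∎

### A.5. Proof of Theorem 3(b)

We sharpen (A.7) to a Gaussian bound with a small third moment error, and prove a converse with the same kind of error. We then show that passing from the marginals $c_l$ to $2\epsilon-c_l$ gains enough entropy to cover both errors. The normal approximation under a tilted law follows Bahadur and Ranga Rao (1960). Keller and Klein (2019) proved a related converse, up to constant factors, for halfspaces of the Boolean cube.

All spaces in this section are finite products. For a family of densities $q$, put

$$\Gamma(q)=\sum_lE|q_l-1|^3,\qquad S_q=\sum_l\log q_l,$$

and let $P_q$ be the product law with density $e^{S_q}$. With $Z$ standard normal, let $G_H=\sqrt{2H}Z-H$. For $0<\mu<1$, define

$$z=\Phi^{-1}(1-\mu),\qquad\lambda=\phi(z)/\mu=E(Z\mid Z>z),\qquad K=K(\mu)=\lambda^2/2.$$

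The expansion $\lambda=z+z^{-1}+O(z^{-3})$ shows that, as $\mu\to0$,

$$z=\sqrt{2K}+O(K^{-1/2}),\qquad \mu=(1+o(1))\frac{e^{1-K}}{\sqrt{4\pi K}}. \tag{A.10}$$

Constants below are absolute. The $o(1)$ terms and the phrase "small $\mu$" are uniform in $d$ and in the densities.

**Lemma A.3.** *If $0\le q_l\le4$ and $H=H(q)\ge1$, then for every real $t$,*

$$|P(S_q>t)-P(G_H>t)|+|E(S_q-t)_+-E(G_H-t)_+|\le Ce^{-t}\,\Gamma(q)/H.$$

*Proof.* On $[0,4]$,

$$x|\log x|^3+|x\log^2x-2(x\log x-x+1)|\le C|x-1|^3.$$

Also, $(Eq_l\log q_l)^2\le\{E(q_l-1)^2\}^2\le CE|q_l-1|^3$. So under $P_q$, the sum $S_q$ has mean $H$ and variance $2H+O(\Gamma)$, and its summands have total third absolute central moment $O(\Gamma)$.

Its Kolmogorov distance from $N(H,2H)$ is therefore at most $C\Gamma/H$. This follows from the Berry–Esseen theorem when $\Gamma/H$ is below a small constant, and it is trivial otherwise.

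The law of $G_H$ tilted by $e^{G_H}$ is $N(H,2H)$. Integrate $e^{-y}I(y>t)$ and $e^{-y}(y-t)_+$ against the two tilted laws. Both functions have total variation at most $2e^{-t}$, which gives the result. ∎

**Lemma A.4.** *For small $\mu$, if the marginals $q_l$ of a density $r\le1/\mu$ satisfy $q_l\le2$, then $H(q)\le K+K^{-1/8}\Gamma(q)$.*

*Proof.* Assume $H=H(q)>K$. By (A.7) and (A.10), $H=K+O(\log K)$. Thus

$$t:=\sqrt{2H}\,z-H=K-(\sqrt H-\sqrt K)^2+O(1)=K+O(1),$$

and $e^{-t}/\mu\le C\sqrt K$. By Lemma A.3,

$$H=E[rS_q]\le t+\frac{E(S_q-t)_+}{\mu}\le t+\frac{E(G_H-t)_+}{\mu}+\frac{C\Gamma(q)}{\sqrt K}.$$

The first two terms on the right sum to $E(G_H\mid Z>z)=2\sqrt{HK}-H\le K$. ∎

**Lemma A.5.** *For small $\mu$, let $w$ be a family of densities with $1/4\le w_l\le4$ and $H(w)=K$. Then there is a density $r\le1/\mu$ such that*

$$w_l/2\le r_l\le2w_l\quad\text{for all }l,\qquad E[rS_w]\ge K-K^{-1/8}\Gamma(w).$$

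*Proof.* Write $S=S_w$ and $\Gamma=\Gamma(w)$.

*Case 1: $\Gamma\ge K^{1/4}$.* Under $P_w$, the summands $\log w_l$ are bounded. The variance of each is comparable to $E(w_l-1)^2$, and hence to $Ew_l\log w_l$. So $S$ has mean $K$ and variance $\sigma^2$ comparable to $K$. Conditioning on one coordinate changes both by $O(1)$.

Let $B=\{K-K^{1/8}<S\le K\}$. The Berry–Esseen error is $O(1/\sigma)$, so uniformly in $l$ and $X_l$,

$$P_w(B\mid X_l)=(1+o(1))\frac{K^{1/8}}{\sqrt{2\pi}\,\sigma}.$$

Take $r=e^SI(B)/P_w(B)$. Then $r_l/w_l=1+o(1)$, and (A.10) gives $r\le CK^{-1/8}/\mu\le1/\mu$. Finally, $E[rS]\ge K-K^{1/8}\ge K-K^{-1/8}\Gamma$.

*Case 2: $\Gamma<K^{1/4}$.* Apply Lemma A.3 to the family without $w_l$, whose entropy is $H'=K+O(1)$. For $y=K+O(1)$, integrating $e^{-x}$ over $x>y$ against $N(H',2H')$ gives

$$P(G_{H'}>y)=(1+o(1))\frac{e^{-y}}{\sqrt{4\pi K}}.$$

The error in Lemma A.3 is $O(e^{-y}K^{-3/4})$. Taking $y=s-\log w_l$, we obtain, uniformly for $|s-K|\le2$,

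$$P(S>s\mid X_l)=(1+o(1))\frac{w_l\,e^{-s}}{\sqrt{4\pi K}}. \tag{A.11}$$

Let $t$ be an upper $\mu$-quantile of $S$. Let $r$ equal $1/\mu$ on $\{S>t\}$, zero on $\{S<t\}$, and the constant on $\{S=t\}$ that makes $Er=1$. By (A.10) and (A.11), $t=K-1+o(1)$. Using (A.11) at $t$ and just below $t$ gives $r_l/w_l=1+o(1)$. By Lemma A.3,

$$E[rS]=t+\frac{E(S-t)_+}{\mu}\ge t+\frac{E(G_K-t)_+}{\mu}-\frac{C\Gamma}{\sqrt K}.$$

The first two terms on the right sum to at least $E(G_K\mid Z>z)=K$. ∎

**Lemma A.6.** *For small $\mu$, let $q$ be a family of densities with $1/2\le q_l\le2$ and $H(q)\le K-4K^{-1/8}\Gamma(q)$. Then $\mu\sum_lE[q_lf_l]\le Ef_+$ for all additive $f$.*

*Proof.* Maximize $\sum_lE[w_lf_l]$ over families of densities with $1/4\le w_l\le4$ and $H(w)\le K$. The family $w_l\equiv1$ is strictly feasible. The Kuhn–Tucker conditions therefore give

$$f_l=\zeta\log w_l+b_l+h_l,$$

where the $b_l$ are constants, $\zeta\ge0$, and $\zeta\{K-H(w)\}=0$. The function $h_l$ is nonnegative where $w_l=4$, nonpositive where $w_l=1/4$, and zero elsewhere.

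We may assume $H(w)=K$. Otherwise $\zeta=0$, and we append unused coordinates with $f_l=b_l=h_l=0$ and $q_l=1$, choosing their $w_l\in[1/4,4]$ to supply the missing entropy.

Take $r$ from Lemma A.5. Where $w_l=4$ we have $r_l\ge2\ge q_l$, and where $w_l=1/4$ we have $r_l\le1/2\le q_l$. Thus $(r_l-q_l)h_l\ge0$. With $\Delta=\sum_lE[q_l\log(q_l/w_l)]$, it follows that

$$E[rf]-\sum_lE[q_lf_l]\ge\zeta\{K-K^{-1/8}\Gamma(w)-H(q)+\Delta\}.$$

By (A.8), $\sum_lE(q_l-w_l)^2\le8\Delta$. Hence $\Gamma(w)\le4\Gamma(q)+128\Delta$, and the braces are nonnegative once $128K^{-1/8}\le1$. Since $0\le\mu r\le1$, we have $\mu E[rf]\le Ef_+$, which completes the proof. ∎

*Proof of Theorem 3(b).* In view of part (a), it remains to prove (A.4) when $1-\tau=2\epsilon$ and $\epsilon$ is below an absolute constant. Let $c$ be $\epsilon$-admissible with mean $\mu$. The case $\mu=0$ is trivial. Otherwise put

$$\mu'=2\epsilon-\mu,\qquad\theta=\mu/\mu',\qquad q_l=c_l/\mu,\qquad q_l'=(2\epsilon-c_l)/\mu'.$$

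Then $1/2\le q_l'\le2$ and $q_l'-1=-\theta(q_l-1)$. Also $-1\le q_l-1\le v_0$, where $v_0=\epsilon/\mu-1=(1-\theta)/(2\theta)$. By Lemma A.6, it suffices to show that

$$H(q')\le K(\mu')-4K(\mu')^{-1/8}\Gamma(q'). \tag{A.12}$$

Let $h(v)=(1+v)\log(1+v)-v$ and $F(v)=\theta h(v)-h(-\theta v)$. Then $\theta H(q)-H(q')=\sum_lEF(q_l-1)$. We have $F(0)=F'(0)=0$ and

$$F''(v)=\frac{2\theta^2(v_0-v)}{(1+v)(1-\theta v)}\ge0,\qquad-1<v\le v_0.$$

First suppose $\mu\le\epsilon/2$. By (A.7),

$$H(q')\le\theta\log(1/\mu)\le\tfrac13\log(2/\epsilon).$$

Moreover, $\Gamma(q')\le4H(q')$ by (A.8), and $K(\mu')/\log(1/\epsilon)\to1$. So (A.12) holds for small $\epsilon$.

Now suppose $\mu>\epsilon/2$. Then $v_0\le1$ and $\theta\ge1/3$, so $F''(v)\ge(v_0-v)/18$. Integrating twice gives

$$F(v)\ge\frac1{18}\Big(\frac{v_0v^2}{2}-\frac{v^3}{6}\Big)\ge\frac{|v|^3}{108},\qquad -1\le v\le v_0.$$

Lemma A.4, applied to $r=c/\mu$, yields

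$$H(q')\le\theta K(\mu)-\{1/108-K(\mu)^{-1/8}\}\Gamma(q).$$

The derivative of $\mu K(\mu)$ is $\lambda z-\lambda^2/2$, which is positive for small $\mu$. Hence $\theta K(\mu)\le K(\mu')$. Since $\Gamma(q')\le\Gamma(q)$, (A.12) follows for small $\epsilon$. ∎

### A.6. Proof of Theorem 4

**Lemma A.7.** *Let $u\in\mathcal S_n$, $T\ge0$, and $a+b<1$. Suppose that under the regular input law, $P(u>T\mid\text{slab})\le a$ and $P(u<-T\mid\text{slab})\le b$ for every slab. Then $\|u\|_\infty\le(4d+1)T$.*

*Proof.* Let $\omega=\max u_l-\min u_l$. By Markov's inequality for polynomials, $|u_l'|\le p^2(N_n+1)\omega$. So $u_l$ varies by at most $\omega/4$ on each slab in direction $l$. Consider the slabs containing its maximum and its minimum. Since $v=u-u_l$ is independent of $X_l$,

$$P(\max u_l-\omega/4+v>T)\le a,\qquad P(\min u_l+\omega/4+v<-T)\le b.$$

Some value of $v$ avoids both events, which gives $\omega\le4T$. Since $|u|\le T$ at some point, the result follows. ∎

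With probability tending to one, every slab contains at least a constant multiple of $n/N_n$ observations with $D=0$. The sets $\{\pm u(\mathbf X)>T\}$ and $\{\pm(Y-u(\mathbf X))>T\}$, with $u\in\mathcal S_n$, form a class of Vapnik–Chervonenkis dimension $O(N_n)$. The Vapnik–Chervonenkis inequality, a union bound over slabs, and (A3) show that their frequencies within slabs converge uniformly to their conditional probabilities. The same holds for any fixed event, and within the subsample $D=0$.

(a) By (A2), choose $T_0$ with $P(|Y|>T_0\mid\mathbf X)\le\delta/2$. With probability tending to one, each slab has at most a fraction $\epsilon+\delta$ of outliers, and at most a fraction $\delta$ of observations with $|Y_i|>T_0$. Then $T(u^*)\le T(0)\le T_0$ for every $Y^*$.

An observation with $u^*(\mathbf X_i)<-2T_0$ has a residual above $T_0$ or has $|Y_i|>T_0$. Such observations make up at most a fraction $\alpha+\delta$ of a slab. Likewise, those with $D_i=0$ and $u^*(\mathbf X_i)>2T_0$ make up at most a fraction $2\delta$.

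We apply Lemma A.7 with $T=2T_0$. In Scheme M, use all observations, which gives $a+b\le\alpha+\epsilon+4\delta+o_p(1)$. In Scheme A, use those with $D_i=0$, which gives

$$a+b\le\frac{\alpha+3\delta}{1-\epsilon-\delta}+o_p(1).$$

Both limits are below one by (2). Thus $\|\overline m\|_\infty\le(12d+4)T_0$ for all $Y^*$, with probability tending to one.

(b) Write $T=T(u^*)$. Wherever $u^*-m_\tau>T$, the residual is below $-T$ with conditional probability at least $\tau$. Arguing similarly on the other side, we get

$$P(u^*-m_\tau>T\mid\text{slab})\le\frac\delta\tau+o_p(1),\qquad P(u^*-m_\tau<-T\mid\text{slab})\le\frac{\alpha}{1-\tau}+o_p(1).$$

Approximate $m_\tau$ uniformly by an element of $\mathcal S_n$. Lemma A.7 and (2) then give $\|u^*-\widetilde m\|_\infty\le(4d+1)T+o_p(1)$. Also, $P(|Y-u^*|\le T)\ge1-\alpha-\delta-o_p(1)$, so the bounded conditional density keeps $T$ away from zero. Hence $\overline m=\widetilde m$ with probability tending to one.

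(c) Fix a level above $1/2$, and let $t_l$ be the median of $X_l$. For small $\eta>0$, the indicators of

$$U=\{x_1>t_1,\ x_2<t_2+\eta\},\qquad U'=\{x_2>t_2,\ x_1<t_1+\eta\}$$

both define contaminations of that level. Let $s_l$ be the sum of the B-splines in $x_l$ supported to the right of $t_l$, and put $f=s_1-s_2$. For large $n$, we have $f\ne0$, $\{f>0\}\subset U$, and $\{f<0\}\subset U'$.

For any $T>0$, the responses $Y+Tf_+$ are allowed under the first contamination, and $Y+T(-f)_+$ under the second. They differ by $Tf$, so the two equivariant estimates differ by $Tf$. On every sample with a full rank design, at least one of the two suprema over $Y^*$ is therefore infinite. The uniform convergence in Section A.1 shows that the design has full rank with probability tending to one. The two suprema cannot both be $O_p(1)$. ∎
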